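\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Tst}{\mathcal T^\star(\mu)}
\newcommand{\Ust}{\mathcal U^\star(\mu)}

\title{A Short Optimality Proof for Adaptive Simulation Experiments\\ in Large Language Model Policy Optimization}
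\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The configuration of a large language model (LLM) must often be chosen from noisy pairwise preferences. Hu, Gao, Hu and Zhou introduced a sequential procedure for this task, LLM-PO. They proved that it errs with probability at most $\delta$ and that its stopping time is almost surely within a constant factor of a complexity measure times $\log(1/\delta)$ as $\delta\to0$. Their result covers an unstructured policy space and a structured one with Bradley--Terry preferences. We give a short, self-contained proof for both spaces, keeping their estimators, sampling rule and thresholds. In the unstructured case, a one-dimensional integral replaces a multivariate deviation inequality. In the structured case, the supremum of one supermartingale gives correctness, consistency and the convergence rate together, and a variational formula removes all matrix perturbation estimates. The proof allows singular designs and identifies the exact almost-sure limit of the normalized stopping time.
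\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that puts an LLM into service has to settle on a system prompt, a set of guardrails and a sampling configuration. Such a combination is called a \emph{policy}. Responses are easier to compare than to score, and each comparison costs money. The organization therefore wants to find the best policy from few comparisons, with a guarantee on the chance of a mistake.

\citet{hu2026} designed the procedure LLM-PO for this purpose. Their main theorem, stated in their Lemmas 4 and 6 and Theorems 3 and 5, says that LLM-PO selects a wrong policy with probability at most $\delta$ and that its stopping time $\tau$ satisfies, almost surely,
\begin{equation}\label{eq:source}
\limsup_{\delta\to0}\frac{\tau}{\log(1/\delta)}\lesssim
\begin{cases}
\Tst&\text{in the unstructured policy space},\\
\Ust&\text{in the structured policy space}.
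\end{cases}
\end{equation}
The two complexities are defined in Section~\ref{sec:requirements}, and $\lesssim$ hides a constant factor. The first case assumes that the optimal allocation of comparisons is unique.

The original proof meets four difficulties and uses separate tools for each.
\begin{enumerate}
\item \textbf{Error Control.} The unstructured threshold allows only $2\log t$ for the passage of time, however many policies there are. It is justified by the multivariate deviation inequality of \citet{magureanu2014}.
\item \textbf{Parameter Estimation.} Consistency is imported from \citet{chen1999} for the maximum likelihood estimator, and then transferred to a regularized and a projected estimator. The rate comes from a tail bound and the Borel--Cantelli lemma.
\item \textbf{Optimal Allocation.} The allocation problems are treated by KKT conditions, Berge's theorem and perturbation bounds for inverse information matrices. The last step assumes that these matrices are positive definite.
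\item \textbf{Tracking and Stopping.} Lemmas of \citet{garivier2016} and \citet{jedra2020} turn convergence of the allocations into a bound on $\tau$.
\end{enumerate}

Our proof needs none of these tools. It rests on three observations. First, an error in the unstructured space requires the best policy to lose many of its own comparisons. A gambler who bets against that policy then becomes rich, and concavity bounds the gambler's wealth in one line. Second, the structured estimation error is at most the stopping threshold evaluated at a \emph{random} risk level $1/W$, where $W$ is the supremum of a supermartingale. The tail of $W$ gives correctness, and the finiteness of $W$ gives consistency with a rate. Third, the allocation objective is an infimum of linear functions with nonnegative coefficients. A small relative change in the coefficients changes it by a small relative amount, whether or not the design is singular.

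The results are the following.
\begin{itemize}
\item We prove the main theorem of \citet{hu2026} for both policy spaces, together with their result on the convergence of sampling proportions. The probabilistic inputs are Ville's inequality, Hoeffding's lemma and the strong law of large numbers.
\item We replace \eqref{eq:source} by exact limits. The constant is $1$ in the unstructured space and $8(1+2LB)^2/m_0$ in the structured space, in the notation of Section~\ref{sec:structured}.
\item We drop two hypotheses: that the information matrices are positive definite, and that the true parameter is an interior point of the parameter space.
\end{itemize}

\subsection{Literature Review}
Three lines of research bear on the proof. For each, we indicate what we borrow.

\textbf{Track-and-Stop.} The overall plan is due to \citet{garivier2016}: estimate the instance, track its optimal allocation, and stop when a likelihood statistic is large. We follow this plan. The lower bound is the change-of-measure argument of \citet{kaufmann2016} and \citet{garivier2016}. Our tracking argument condenses the idea, found in \citet{antos2008} and \citet{garivier2016}, of bounding every count from above and using that the counts have a fixed sum. \citet{degenne2019} show that direct tracking can fail when the optimal allocation is not unique. \citet{hu2026} avoid this by Tikhonov regularization that decays more slowly than the estimation error, and we use their comparison of the two scales.

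\textbf{Mixture Martingales.} The method of mixtures, including priors that are heavy near zero, goes back to \citet{robbins1970}. \citet{kaufmann2021} multiply one mixture for each arm, and \citet{orabona2021} derive confidence bounds from the wealth of a universal portfolio. Our wealth bound adapts the rescaling argument of \citet{blum1999} to a power-law prior. The Gaussian mixture is that of \citet{abbasi2011}, and \citet{hu2026} use it too. Reading almost-sure rates off a bounded mixture is a classical device; see \citet{agrawal2025} for a recent treatment.

\textbf{Preference-based Identification.} The closest predecessor in the structured case is \citet{ochoa2024}, who extend \citet{jedra2020} to logistic bandits. They use the variational form of the objective that we use. Their analysis relies on \citet{chen1999} and gives a bound of order $\log^2(1/\delta)$. The projected estimator and the curvature comparison in our Lemma~\ref{lem:estimate} come from \citet{faury2020}. In the unstructured case, \citet{gharat2026} obtain a closed-form allocation and almost-sure optimality with unequal costs. They track cumulative weights, which needs no uniqueness assumption, and take their threshold from \citet{kaufmann2021}. \citet{goldberger2026} and \citet{zeng2026} analyze other procedures for parametric preference models. These works use different sampling or stopping rules, and we know of no other proof of the guarantee for LLM-PO.

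Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:requirements} defines the two complexities. Section~\ref{sec:experiment} describes LLM-PO and states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs appear in the Electronic Companion after the references.

\section{Large Language Model Policy Optimization}\label{sec:model}

There are $K\ge2$ policies. A judge prefers policy $i$ to policy $j$ on a random task with probability $\mu(i,j)=1-\mu(j,i)$. For any such preference matrix $\nu$, let
\[
i^\star(\nu)\in\argmax_{i}\min_{j\ne i}\nu(i,j).
\]
Here and below, ties are broken by a fixed measurable rule. Let $\cH$ be the set of matrices in which some policy beats every other with probability greater than $1/2$. We assume $\mu\in\cH$ and write $i^\star=i^\star(\mu)$.

Let $\cS=\{(i,j):i<j\}$ be the set of pairs and $\Omega$ the probability simplex on $\cS$. For a vector $w$ indexed by $\cS$, we put $w_{ji}=w_{ij}$. At time $t$, an experiment selects a pair $a_t\in\cS$ as a function of the history $\cF_{t-1}=\sigma(a_s,D_s:s<t)$. It then observes $D_t\in\{0,1\}$, with
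\begin{equation}\label{eq:model}
\PP(D_t=1\mid\cF_{t-1})=\mu(a_t).
\end{equation}
The successive outcomes of each pair may be taken from its own i.i.d.\ sequence. The experiment ends at a stopping time $\tau$ and returns a policy $\hat i_\tau$. We write $N_a(t)$ for the number of times that pair $a$ occurs among the first $t$ comparisons.

\section{Fundamental Data Requirements}\label{sec:requirements}

This section recalls the benchmarks against which the stopping time is measured.

\subsection{Unstructured Policy Space}

\begin{definition}
An experiment is $\delta$-PAC if $\PP(\tau<\infty,\ \hat i_\tau\ne i^\star)\le\delta$ for every instance in the model.
\end{definition}

Let $\kl$ denote the Bernoulli divergence, and let $\Alt(\nu)=\{\lambda\in\cH:i^\star(\lambda)\ne i^\star(\nu)\}$. For $w\in\RR_+^{\cS}$, define
\[
\Gamma(\nu,w)=\inf_{\lambda\in\Alt(\nu)}\sum_{a\in\cS}w_a\kl(\nu(a),\lambda(a)),
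\qquad
\Tst^{-1}=\sup_{\omega\in\Omega}\Gamma(\mu,\omega).
\]
Policy $i$ is best under $\lambda\in\cH$ exactly when $\lambda(j,i)<1/2$ for all $j\ne i$. These constraints act on separate coordinates, so
\begin{equation}\label{eq:Gamma}
\Gamma(\nu,w)=\min_{i\ne i^\star(\nu)}\sum_{j\ne i}w_{ij}\,h(\nu(j,i)),
\qquad
h(p):=\inf_{q<1/2}\kl(p,q)=\kl(p,\tfrac12)\,\mathbb I\{p>\tfrac12\}.
\end{equation}
The function $h$ is continuous on $[0,1]$. The next two statements are Theorem 1 and Corollary 1 of \citet{hu2026}. The first is included to explain the role of $\Tst$.

\begin{theorem}\label{thm:lower}
For $\delta\in(0,1/2)$, every experiment that is $\delta$-PAC on $\cH$ satisfies $\EE_\mu[\tau]\ge\Tst\kl(\delta,1-\delta)$. Consequently, $\liminf_{\delta\to0}\EE_\mu[\tau]/\log(1/\delta)\ge\Tst$.
\end{theorem}

For $i\ne i^\star$, let $d_i^\star=\max_{j\ne i}h(\mu(j,i))$, and let $\tilde j(i)$ attain the maximum. Since $i^\star$ beats $i$, we have $d_i^\star>0$.

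\begin{corollary}\label{cor:allocation}
We have $\Tst=\sum_{i\ne i^\star}1/d_i^\star$. An optimal allocation $\omega^\star(\mu)$ gives weight $1/(\Tst\,d_i^\star)$ to the pair $\{i,\tilde j(i)\}$ for each $i\ne i^\star$, and weight zero to all other pairs. If the optimal allocation is unique, then so is every $\tilde j(i)$.
\end{corollary}

\subsection{Structured Policy Space}\label{sec:structured}

Now each policy has a known feature vector $x_i\in\RR^d$. With $z_{ij}=x_i-x_j$ and $\sigma(u)=1/(1+e^{-u})$, the Bradley--Terry model sets $\mu(i,j)=\sigma(\theta_\star^\top z_{ij})$. The best policy $i^\star(\theta)$ under a parameter $\theta$ maximizes $\theta^\top x_i$. The condition $\mu\in\cH$ says that this maximizer is unique at $\theta_\star$.

\begin{assumption}
The parameter $\theta_\star$ belongs to a known compact set $\Theta\subset\{\theta:\|\theta\|_2\le B\}$. The vectors $z_a$, $a\in\cS$, span $\RR^d$ and satisfy $\|z_a\|_2\le L$.
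\end{assumption}

Put $\kappa=1+2LB$ and $m_0=\min_{|u|\le LB}\sigma'(u)$. For a positive semidefinite matrix $H$, write $\|v\|_H^2=v^\top Hv$ and define
\begin{equation}\label{eq:Phi}
\Phi(\theta,H)=\min_{i\ne i^\star(\theta)}\ \inf_{\vartheta\in\RR^d:\ \vartheta^\top z_{i\,i^\star(\theta)}\ge0}\ \tfrac12\|\vartheta-\theta\|_H^2 .
\end{equation}
When $H\succ0$, the formula for the distance to a half-space gives the expression used by \citet{hu2026}, with $0/0$ read as $0$:
\[
\Phi(\theta,H)=\min_{i\ne i^\star(\theta)}\frac{(\theta^\top z_{i\,i^\star(\theta)})^2}{2\|z_{i\,i^\star(\theta)}\|_{H^{-1}}^2}.
\]
The information matrix, the allocation objective and the complexity are
\[
H(\theta,\omega)=\sum_{a\in\cS}\omega_a\sigma'(\theta^\top z_a)z_az_a^\top,\quad
\Psi(\theta,\omega)=\Phi(\theta,H(\theta,\omega)),\quad
\Ust^{-1}=\sup_{\omega\in\Omega}\Psi(\theta_\star,\omega).
\]
Lemma~\ref{lem:objective} shows that $\Psi(\theta,\cdot)$ is continuous. Thus \eqref{eq:Phi} gives the unique continuous extension of their objective to singular designs. The supremum is finite, and the uniform allocation shows that it is positive.

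\citet[Theorem 2]{hu2026} motivate $\Ust$ by a local quadratic approximation of the divergence. That approximation plays no part in \eqref{eq:source}, and we use only the definition of $\Ust$.

\section{Adaptive Simulation Experiment}\label{sec:experiment}

We describe the estimators and the procedure, and then state the guarantees. As in the original statement of LLM-PO, time $t$ means that $t$ comparisons have been made. Throughout, $\ell=\log(1/\delta)$.

\subsection{Parameter Estimation}

In the unstructured space, $\hat\mu_t$ is the matrix of empirical winning frequencies, with entry $1/2$ for a pair not yet compared.

In the structured space, write $z_s=z_{a_s}$ and fix a bounded positive sequence $\lambda_t$, for instance the original choice $\lambda_t=t^{-1/2}$. The regularized score, its negative Jacobian and the design matrix are
\begin{gather*}
R_t(\theta)=\sum_{s\le t}\bigl(D_s-\sigma(\theta^\top z_s)\bigr)z_s-\lambda_t\theta,\\
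H_t(\theta)=\sum_{s\le t}\sigma'(\theta^\top z_s)z_sz_s^\top+\lambda_tI,
\qquad V_t=\sum_{s\le t}z_sz_s^\top .
\end{gather*}
The estimator is
\begin{equation}\label{eq:estimator}
\hat\theta_t\in\argmin_{\theta\in\Theta}\|R_t(\theta)\|_{H_t(\theta)^{-1}}.
\end{equation}
This is the projected estimator of \citet{hu2026}. They minimize the same norm of $R_t(\theta)-R_t(\hat\zeta_t)$, where $\hat\zeta_t$ maximizes the regularized likelihood over $\RR^d$. Since $R_t(\hat\zeta_t)=0$, the intermediate estimator $\hat\zeta_t$ never has to be analyzed.

Fix $c>0$ and $t_0\ge1$. Call a time $t$ \emph{admissible} if $t\ge t_0$ and $V_t\succeq c\sqrt t\,I$. Put $b=c\sqrt{t_0}$ and $r_t=1+\sqrt{t_0/t}$. For admissible $t$ and $\delta\in(0,1]$, define
\[
\psi_t(\delta)=r_t\Bigl(2\log\frac1\delta+\log\det\frac{r_tV_t}{b}\Bigr),
\qquad
\beta(\delta,t)=4\kappa^2\Bigl(\sqrt{\psi_t(\delta)/m_0}+B\sqrt{\lambda_t}\Bigr)^2 .
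\]
This is their threshold, with their eigenvalue bound $\lambda(t)=c\sqrt t$ substituted and the logarithms collected. At admissible times $bI\preceq V_t\preceq L^2tI$, so
\begin{equation}\label{eq:logdet}
0\le\log\det(r_tV_t/b)\le d\log(2L^2t/b).
\end{equation}
The next lemma contains all the probability theory needed in the structured space.

\begin{lemma}\label{lem:estimate}
Under any sampling rule, there is a random variable $W\ge1$ with $\PP(W\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$ such that, almost surely,
\begin{equation}\label{eq:pathwise}
\|\hat\theta_t-\theta_\star\|_{H_t(\hat\theta_t)}^2\le\beta(1/W,t)
\qquad\text{for all admissible }t.
\end{equation}
In particular, $\|\hat\theta_t-\theta_\star\|_2=O(t^{-1/4}\sqrt{\log t})$ along admissible times, almost surely.
\end{lemma}

\subsection{Experiment Design}

Fix an exploration set $\cA_0\subset\cS$, an initial sample size $n_0$ and a constant $c'>0$. In the unstructured space, $\cA_0=\cS$. The target allocation is $\omega(t)=\omega^\star(\hat\mu_t)$ if $\hat\mu_t\in\cH$, and is chosen in $\Omega$ by any fixed rule otherwise. In the structured space, the vectors $z_a$, $a\in\cA_0$, must span $\RR^d$, and the target is
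\begin{equation}\label{eq:target}
\omega(t)=\argmax_{\omega\in\Omega}\Bigl\{\Psi(\hat\theta_t,\omega)-\frac{\gamma_t}{2}\|\omega\|_2^2\Bigr\},
\qquad\gamma_t=t^{-1/8}.
\end{equation}
The unstructured stopping rule, for a fixed constant $C>0$, is
\begin{equation}\label{eq:stopU}
\tau=\inf\{t\ge1:Z(t)>\rho(\delta,t)\},\quad
Z(t)=\Gamma(\hat\mu_t,N(t)),\quad
\rho(\delta,t)=\log\frac{Ct^2\ell^{2|\cS|+1}}{\delta}.
\end{equation}
The structured stopping rule is
\begin{equation}\label{eq:stopS}
\tau=\inf\{t\text{ admissible}:Z(t)>\beta(\delta,t)\},\qquad
Z(t)=\Phi(\hat\theta_t,H_t(\hat\theta_t)).
\end{equation}

\medskip
\noindent\textbf{The Procedure LLM-PO} \citep{hu2026}
\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*.}]
\item \textbf{Initialization:} Given $\delta\in(0,1/2)$, compare each pair in $\cA_0$ exactly $n_0$ times.
\item \textbf{Estimation:} Compute $\hat\mu_t$ or $\hat\theta_t$, and the target $\omega(t)$.
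\item \textbf{Sampling:} If $N_a(t)<c'\sqrt t$ for some $a\in\cA_0$, compare a least sampled pair in $\cA_0$. We call such a time $t$ \emph{forced}. Otherwise, compare a pair $a\in\cS$ with the largest deficit $t\omega_a(t)-N_a(t)$.
\item \textbf{Stopping:} Increase $t$ by one. If the rule \eqref{eq:stopU} or \eqref{eq:stopS} is met, return $i^\star(\hat\mu_t)$ or $i^\star(\hat\theta_t)$, respectively. Otherwise go to Step 2.
\end{enumerate}

The sampling rule does not involve $\delta$. We let it run forever, so that the stopping times for all $\delta$ are defined on one path. The next two lemmas are deterministic statements about that path, and each serves both policy spaces.

\begin{lemma}\label{lem:tracking}
(a) For every $a\in\cA_0$, we have $\liminf_{t\to\infty}N_a(t)/\sqrt t\ge c'$. (b) If $\omega(t)\to\omega$, then $N(t)/t\to\omega$.
\end{lemma}

As in \citet{hu2026}, the constant $c$ is chosen so that all large times are admissible. By part (a), any positive $c<c'\lambda_{\min}(\sum_{a\in\cA_0}z_az_a^\top)$ has this property.

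\begin{lemma}\label{lem:stopping}
Suppose that $Z(t)/t\to1/T$ with $0<T<\infty$. Then $\tau<\infty$ for every $\delta$, and $\tau/\ell\to\alpha T$ as $\delta\to0$. Here $\alpha=1$ for the rule \eqref{eq:stopU}, and $\alpha=8\kappa^2/m_0$ for the rule \eqref{eq:stopS}.
\end{lemma}

\subsection{Optimality Analysis}

It remains to control the error probability and to find the limit of $Z(t)/t$. We begin with the unstructured space.

\begin{lemma}\label{lem:pacU}
Let $\delta_0\in(0,1)$. If $C$ exceeds a constant depending only on $K$ and $\delta_0$, then the rule \eqref{eq:stopU} is $\delta$-PAC for every $\delta\in(0,\delta_0]$ and every sampling rule.
\end{lemma}

For LLM-PO one takes $\delta_0=1/2$. Remark~\ref{rem:constant} shows that every value of $C$ justified by the original proof is also justified by ours.

\begin{theorem}\label{thm:unstructured}
In the unstructured policy space, suppose that the optimal allocation is unique. Then LLM-PO stops almost surely, and
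\[
\PP\Bigl(\lim_{\delta\to0}\frac{\tau}{\log(1/\delta)}=\Tst\Bigr)=1.
\]
\end{theorem}

For the structured space we need some regularity of the objective. The corresponding Lemma 5 of \citet{hu2026} uses $H(\theta,\omega)\succ0$ throughout $\Omega$, which cannot hold at a vertex when $d\ge2$. The following version has no such hypothesis.

\begin{lemma}\label{lem:objective}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $\theta$, the function $\Psi(\theta,\cdot)$ is concave and continuous on $\Omega$.
\item As $\theta\to\theta_\star$, we have $\sup_{\omega\in\Omega}|\Psi(\theta,\omega)-\Psi(\theta_\star,\omega)|=O(\|\theta-\theta_\star\|_2)$.
\item The function $\Phi$ is upper semicontinuous at $(\theta_\star,H)$ for every $H\succeq0$.
\end{enumerate}
\end{lemma}

By part (a), the target \eqref{eq:target} is well defined. Also, the maximizers of $\Psi(\theta_\star,\cdot)$ form a nonempty compact convex set, which has a unique element $\omega^\dagger$ of least Euclidean norm.

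\begin{theorem}\label{thm:ratio}
In the structured policy space, $\hat\theta_t\to\theta_\star$ and $N(t)/t\to\omega^\dagger$ almost surely under the sampling rule of LLM-PO.
\end{theorem}

Correctness follows from the same inequality \eqref{eq:pathwise} that gives this convergence.

\begin{lemma}\label{lem:pacS}
The rule \eqref{eq:stopS} is $\delta$-PAC for every $\delta\in(0,1)$ and every sampling rule.
\end{lemma}

\begin{theorem}\label{thm:structured}
In the structured policy space, LLM-PO stops almost surely, and
\[
\PP\Bigl(\lim_{\delta\to0}\frac{\tau}{\log(1/\delta)}=\frac{8(1+2LB)^2}{m_0}\,\Ust\Bigr)=1.
\]
\end{theorem}

Lemmas~\ref{lem:pacU} and~\ref{lem:pacS} and Theorems~\ref{thm:unstructured} and~\ref{thm:structured} together contain the main theorem of \citet{hu2026}. The two lemmas use only \eqref{eq:model} about the data, so they also cover sampling rules that look at past tasks.

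\section{Conclusion}\label{sec:conclusion}

The guarantees for LLM-PO follow from one mixture supermartingale in each policy space, the strong law, and short deterministic arguments. The proof also determines the constants in \eqref{eq:source}. In the unstructured space, the almost-sure limit equals the constant in the lower bound. In the structured space, the factor in front of $\Ust$ is at least $32$, because $m_0\le1/4$. It comes entirely from the threshold $\beta$, since the statistic $Z(t)$ already grows at the rate $1/\Ust$. Attempts to reduce this factor should therefore be directed at the stopping rule.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}

\begin{center}
{\Large\bfseries Electronic Companion: Proofs of Statements}
\end{center}

\noindent
\emph{Ville's inequality} states that a nonnegative supermartingale with $M_0=1$ satisfies $\PP(\sup_tM_t\ge1/\delta)\le\delta$. \emph{Hoeffding's lemma} states that a centered random variable $X\in[-1,1]$ satisfies $\EE e^{uX}\le e^{u^2/2}$ for all real $u$. We also use the following consequence of $e^{-y}\le1/(1+y)$:
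\begin{equation}\label{eq:integral}
\int_0^1e^{-yu}\,du\ge\frac1{1+y}\qquad(y\ge0).
\end{equation}
Finally, if a real sequence satisfies $y_t/t\to y\ge0$, then $\max_{s\le t}y_s=yt+o(t)$.

\section{Proof of Theorem \ref{thm:lower}}

Assume $\EE_\mu[\tau]<\infty$ and fix $\lambda\in\Alt(\mu)$. By Wald's identity, the divergence between the laws of the stopped history under $\mu$ and $\lambda$ is $\sum_a\EE_\mu[N_a(\tau)]\kl(\mu(a),\lambda(a))$. The event $\{\tau<\infty,\ \hat i_\tau=i^\star\}$ has probability at least $1-\delta$ under $\mu$ and at most $\delta$ under $\lambda$. By the log-sum inequality, the divergence is therefore at least $\kl(1-\delta,\delta)=\kl(\delta,1-\delta)$. Taking the infimum over $\lambda$ gives
\[
\kl(\delta,1-\delta)\le\Gamma\bigl(\mu,\EE_\mu[N(\tau)]\bigr)\le\EE_\mu[\tau]/\Tst .
\]
The second claim follows from $\kl(\delta,1-\delta)/\ell\to1$.\qed

\section{Proof of Corollary \ref{cor:allocation}}

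Given $\omega\in\Omega$, let $w_i$ be the total weight of the pairs $\{i,j\}$ with $\mu(j,i)>1/2$. No pair is counted for both of its members, so $\sum_iw_i\le1$. By \eqref{eq:Gamma}, $\Gamma(\mu,\omega)/d_i^\star\le w_i$ for each $i\ne i^\star$. Summing gives
\[
\Gamma(\mu,\omega)\sum_{i\ne i^\star}1/d_i^\star\le1 .
\]
The stated allocation attains equality. Different choices of the opponents $\tilde j(i)$ give different optimal allocations, which proves the last claim.\qed

\section{Proof of Lemma \ref{lem:estimate}}

Let $S_t=\sum_{s\le t}(D_s-\sigma(\theta_\star^\top z_s))z_s$. By Hoeffding's lemma, $\exp(v^\top S_t-\frac12\|v\|_{V_t}^2)$ is a supermartingale for each $v\in\RR^d$. So is its average over $v\sim\mathcal N(0,I/b)$, which equals
\[
M_t=\det(I+V_t/b)^{-1/2}\exp\Bigl(\tfrac12\|S_t\|_{(V_t+bI)^{-1}}^2\Bigr).
\]
Set $W=\sup_{t\ge0}M_t\ge M_0=1$. Ville's inequality gives the stated tail bound, and hence $W<\infty$ almost surely. At an admissible time $V_t+bI\preceq r_tV_t$, so
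\[
\|S_t\|_{V_t^{-1}}^2\le r_t\|S_t\|_{(V_t+bI)^{-1}}^2
=r_t\bigl(2\log M_t+\log\det(I+V_t/b)\bigr)\le\psi_t(1/W).
\]
Now $R_t(\theta_\star)=S_t-\lambda_t\theta_\star$, and $H_t(\theta)\succeq m_0V_t+\lambda_tI$ for $\theta\in\Theta$. Therefore
\begin{equation}\label{eq:score}
\|R_t(\theta_\star)\|_{H_t(\theta_\star)^{-1}}\le\sqrt{\psi_t(1/W)/m_0}+B\sqrt{\lambda_t}.
\end{equation}

We pass from the score to the parameter by the argument of \citet{faury2020}. Let
\[
\bar H=\int_0^1H_t\bigl(\theta_\star+u(\hat\theta_t-\theta_\star)\bigr)\,du,
\qquad\text{so that}\qquad
R_t(\theta_\star)-R_t(\hat\theta_t)=\bar H(\hat\theta_t-\theta_\star).
\]
We have $|(\log\sigma')'|=|1-2\sigma|\le1$ and $|(\hat\theta_t-\theta_\star)^\top z_s|\le2LB$. Hence the integrand dominates both $e^{-2LBu}H_t(\theta_\star)$ and $e^{-2LB(1-u)}H_t(\hat\theta_t)$. By \eqref{eq:integral}, $\kappa\bar H$ dominates both $H_t(\theta_\star)$ and $H_t(\hat\theta_t)$. It follows that
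\begin{align*}
\|\hat\theta_t-\theta_\star\|_{H_t(\hat\theta_t)}
&\le\sqrt\kappa\,\|\hat\theta_t-\theta_\star\|_{\bar H}
=\sqrt\kappa\,\|R_t(\theta_\star)-R_t(\hat\theta_t)\|_{\bar H^{-1}}\\
&\le\kappa\|R_t(\theta_\star)\|_{H_t(\theta_\star)^{-1}}+\kappa\|R_t(\hat\theta_t)\|_{H_t(\hat\theta_t)^{-1}}
\le2\kappa\|R_t(\theta_\star)\|_{H_t(\theta_\star)^{-1}},
\end{align*}
where the last step is the definition \eqref{eq:estimator}. Together with \eqref{eq:score}, this proves \eqref{eq:pathwise}.

The left side of \eqref{eq:pathwise} is at least $m_0c\sqrt t\,\|\hat\theta_t-\theta_\star\|_2^2$. When $W<\infty$, the right side is $O(\log t)$ by \eqref{eq:logdet}. This gives the rate.\qed

\section{Proof of Lemma \ref{lem:tracking}}

(a) A pair selected at a forced time $s\le t$ has count below $c'\sqrt t$, and its count then increases. So at most $|\cA_0|(c'\sqrt t+1)$ times up to $t$ are forced. For large $t$, some time $s\le t$ after initialization with $s=t-O(\sqrt t)$ is therefore not forced. Then $N_a(t)\ge N_a(s)\ge c'\sqrt s$ for all $a\in\cA_0$.

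(b) The deficits sum to zero, so the largest is nonnegative. Thus a pair $a$ selected at a time $s$ after initialization has $N_a(s)\le\max\{c'\sqrt s,\,s\omega_a(s)\}$. Applying this to the last such selection before $t$, if there is one, gives
\[
N_a(t)\le n_0+1+c'\sqrt t+\max_{s\le t}s\omega_a(s)=t\omega_a+o(t).
\]
The matching lower bound follows from $N_a(t)=t-\sum_{a'\ne a}N_{a'}(t)$.\qed

\section{Proof of Lemma \ref{lem:stopping}}

For fixed $\delta$, the threshold is $O(\log t)$ and stopping is allowed at all large times, so $\tau<\infty$.

Now fix $v>0$ and let $\delta\to0$. At time $t=\lceil v\ell\rceil$, the threshold is $(\alpha+o(1))\ell$. For $\rho$ this is immediate, and for $\beta$ it follows from \eqref{eq:logdet} and $r_t\to1$. At the same time, $Z(t)=(v/T+o(1))\ell$. If $v>\alpha T$, then $\tau\le\lceil v\ell\rceil$ for small $\delta$.

Conversely, for small $\delta$ the threshold is at least $\alpha\ell$ whenever stopping is allowed, while $\max_{t\le v\ell}Z(t)=(v/T+o(1))\ell$. If $v<\alpha T$, then $\tau>v\ell$ for small $\delta$.\qed

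\section{Proof of Lemma \ref{lem:pacU}}

Put $k=K-1$. For $j\ne i^\star$, write $n_j=N_{ji^\star}(t)$, $p_j=\hat\mu_t(j,i^\star)$ and $g_j=n_jh(p_j)$. Let $G_t=\sum_{j\ne i^\star}g_j$. If $i^\star(\hat\mu_t)\ne i^\star$, then taking $i=i^\star$ in \eqref{eq:Gamma} gives $Z(t)\le G_t$. It therefore suffices to bound $G_t$.

Consider a gambler who starts with wealth $1$ and stakes a fraction $q_j\in[0,1)$ of the current wealth on $j$ whenever $j$ meets $i^\star$. The wealth at time $t$ is $\prod_je^{f_j(q_j)}$, where
\[
f_j(q)=n_j\bigl(p_j\log(1+q)+(1-p_j)\log(1-q)\bigr).
\]
Each bet multiplies the wealth by a factor with conditional mean $1+q_j(2\mu(j,i^\star)-1)\le1$, so the wealth is a supermartingale. Let $\pi$ be the probability measure with an atom of mass $1/K$ at $0$ and density $q^{1/k-1}/K$ on $(0,1)$. Averaging over independent $q_j\sim\pi$ gives the supermartingale
\[
M_t=\prod_{j\ne i^\star}\int e^{f_j}\,d\pi,\qquad M_0=1.
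\]

Suppose that $g_j>0$, and put $\bar q=2p_j-1$. Then $\bar q\ge1/t$, because $n_j\bar q$ is a positive integer. The function $f_j$ is concave, with $f_j(0)=0$ and $f_j(\bar q)=g_j$ (reading $0\log0=0$). Hence $f_j(u\bar q)\ge ug_j$ for $u\in[0,1]$. Substitute $q=u\bar q$, and then use $u^{1/k-1}\ge1$ and \eqref{eq:integral}:
\[
K\int e^{f_j}\,d\pi\ \ge\ \bar q^{\,1/k}\int_0^1e^{ug_j}u^{1/k-1}\,du\ \ge\ \frac{e^{g_j}}{t^{1/k}(1+g_j)}.
\]
If $g_j=0$, the same final bound follows from the atom. Multiplying the $k$ bounds and applying the AM--GM inequality, we obtain
\[
tM_t\ge\varphi(G_t),\qquad\text{where }\varphi(x)=\frac{e^x}{K^k(1+x/k)^k}.
\]
The function $\varphi$ is increasing on $[0,\infty)$. Write $\rho_t=\rho(\delta,t)$, and suppose that
\begin{equation}\label{eq:condition}
\rho_t\ge0\quad\text{and}\quad\varphi(\rho_t)\ge t/\delta\qquad\text{for all }t\ge1.
\end{equation}
A wrong decision implies $G_\tau\ge Z(\tau)>\rho_\tau$, and hence $M_\tau\ge1/\delta$. By Ville's inequality, this has probability at most $\delta$.

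It remains to check \eqref{eq:condition} for large $C$. Put $y=(Ct\ell^{2|\cS|+1})^{1/k}$, so that $\rho_t=\ell+\log t+k\log y$. Then \eqref{eq:condition} holds if $y\ge1$ and $K(1+\rho_t/k)\le y$. Since $2|\cS|+1\ge k$, each of $1$, $\ell$, $\log t$ and $\log y$ is $o(y)$ as $C\to\infty$, uniformly over $t\ge1$ and $\ell\ge\log(1/\delta_0)$.\qed

\begin{remark}\label{rem:constant}
This remark compares constants and is not needed for the proof. Let $n=|\cS|$. The argument of \citet{hu2026} applies a deviation inequality valid for $\rho_t\ge n+1$, and chooses $C$ so that
\[
\sum_{s\ge1}e^{n+1}\bigl(\lceil\rho_s\log s\rceil\rho_s/n\bigr)^ne^{-\rho_s}\le\delta .
\]
We have $e^{-\rho_s}=e^{-\rho_t}t^2/s^2$ and $\sum_{s\ge\max(t,3)}s^{-2}\ge1/(et)$. So the terms with $s\ge\max(t,3)$ contribute at least $t(e\rho_t^2/n)^ne^{-\rho_t}$. This is at least $t/\varphi(\rho_t)$, because $n\ge k$ and $e\rho^2/n\ge K(1+\rho/k)$ for $\rho\ge n+1$. Their condition therefore implies \eqref{eq:condition}.
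\end{remark}

\section{Proof of Theorem \ref{thm:unstructured}}

By Lemma~\ref{lem:tracking}(a) and the strong law, $\hat\mu_t\to\mu$ almost surely. Fix such a path. Eventually $\hat\mu_t\in\cH$ and $i^\star(\hat\mu_t)=i^\star$. The opponents $\tilde j(i)$ are unique under $\mu$, so they are eventually the same under $\hat\mu_t$. The formula in Corollary~\ref{cor:allocation} then gives $\omega(t)\to\omega^\star(\mu)$, and Lemma~\ref{lem:tracking}(b) gives $N(t)/t\to\omega^\star(\mu)$. By \eqref{eq:Gamma},
\[
Z(t)/t=\Gamma(\hat\mu_t,N(t)/t)\to\Gamma(\mu,\omega^\star(\mu))=1/\Tst .
\]
Lemma~\ref{lem:stopping} completes the proof.\qed

\section{Proof of Lemma \ref{lem:objective}}

(a) By \eqref{eq:Phi}, $\Psi(\theta,\cdot)$ is an infimum of linear functions with nonnegative coefficients. On $\RR_+^{\cS}$ it is therefore finite, concave, upper semicontinuous, nondecreasing and positively homogeneous. Given $\omega\in\Omega$ and $\varepsilon\in(0,1)$, every $\omega'\in\Omega$ near $\omega$ satisfies $\omega'\ge(1-\varepsilon)\omega$ coordinatewise. Then $\Psi(\theta,\omega')\ge(1-\varepsilon)\Psi(\theta,\omega)$, which gives lower semicontinuity.

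(b) and (c). For $\theta$ near $\theta_\star$, the gaps $\Delta_i(\theta)=\theta^\top z_{i^\star i}$, $i\ne i^\star$, are positive. Substituting $\vartheta=\theta+\Delta_i(\theta)v$ in \eqref{eq:Phi} gives
\[
\Phi(\theta,H)=\min_{i\ne i^\star}\ \inf_{v:\ v^\top z_{ii^\star}\ge1}\ \tfrac12\Delta_i(\theta)^2\,v^\top Hv .
\]
This is an infimum of continuous functions of $(\theta,H)$ over a fixed index set, which proves (c). For $H=H(\theta,\omega)$, the quantity being minimized is
\[
\tfrac12\sum_{a\in\cS}\bigl[\Delta_i(\theta)^2\sigma'(\theta^\top z_a)\bigr]\,\omega_a\,(v^\top z_a)^2 .
\]
The parameter enters only through the finitely many brackets, which are positive and smooth. Each equals its value at $\theta_\star$ times $1+O(\|\theta-\theta_\star\|_2)$. All terms are nonnegative, so the same holds for $\Psi(\theta,\omega)$, uniformly in $\omega$. Since $\Psi(\theta_\star,\cdot)$ is bounded on $\Omega$, this proves (b).\qed

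\section{Proof of Theorem \ref{thm:ratio}}

Let $F=\Psi(\theta_\star,\cdot)$ and $\eta_t=\sup_{\omega\in\Omega}|\Psi(\hat\theta_t,\omega)-F(\omega)|$. All large times are admissible. By Lemmas~\ref{lem:estimate} and~\ref{lem:objective}(b), almost surely $\hat\theta_t\to\theta_\star$ and $\eta_t=O(t^{-1/4}\sqrt{\log t})=o(\gamma_t)$. Comparing $\omega(t)$ with $\omega^\dagger$ in \eqref{eq:target} gives
\[
0\le F(\omega^\dagger)-F(\omega(t))\le2\eta_t+\frac{\gamma_t}{2}\bigl(\|\omega^\dagger\|_2^2-\|\omega(t)\|_2^2\bigr).
\]
The right side tends to zero, so every limit point of $\omega(t)$ maximizes $F$. Dividing by $\gamma_t$ shows that every limit point has norm at most $\|\omega^\dagger\|_2$. The only limit point in the compact set $\Omega$ is thus $\omega^\dagger$. Hence $\omega(t)\to\omega^\dagger$, and Lemma~\ref{lem:tracking}(b) applies.\qed

\section{Proof of Lemma \ref{lem:pacS}}

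Suppose that the experiment stops with $i^\star(\hat\theta_\tau)\ne i^\star$. Then $i=i^\star$ and $\vartheta=\theta_\star$ are feasible in \eqref{eq:Phi} at $\theta=\hat\theta_\tau$. By \eqref{eq:pathwise},
\[
\beta(\delta,\tau)<Z(\tau)\le\tfrac12\|\hat\theta_\tau-\theta_\star\|_{H_\tau(\hat\theta_\tau)}^2\le\beta(1/W,\tau).
\]
Since $\beta$ decreases in its first argument, $W>1/\delta$. This has probability at most $\delta$.\qed

\section{Proof of Theorem \ref{thm:structured}}

Fix a path on which the conclusions of Theorem~\ref{thm:ratio} hold. The function $\Phi$ is positively homogeneous and nondecreasing in its matrix argument, so
\[
\frac{Z(t)}{t}=\Phi\Bigl(\hat\theta_t,\ H\bigl(\hat\theta_t,N(t)/t\bigr)+\frac{\lambda_t}{t}I\Bigr)\ge\Psi\bigl(\hat\theta_t,N(t)/t\bigr).
\]
By Lemma~\ref{lem:objective}(a) and (b), the right side tends to $\Psi(\theta_\star,\omega^\dagger)=1/\Ust$. The arguments of $\Phi$ tend to $(\theta_\star,H(\theta_\star,\omega^\dagger))$, so Lemma~\ref{lem:objective}(c) gives $\limsup_tZ(t)/t\le1/\Ust$. Thus $Z(t)/t\to1/\Ust$, and Lemma~\ref{lem:stopping} completes the proof.\qed

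\end{document}
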